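# Elliptical Wishart distributions: efficiency of the maximum likelihood estimator under minimal assumptions and in large dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the maximum likelihood estimator (MLE) of the center of an Elliptical Wishart distribution. Its consistency, asymptotic normality and intrinsic Fisher efficiency are known in fixed dimension, under monotonicity conditions on the density generator. These conditions are removed. Finite Fisher information alone is shown to yield existence, exponential concentration, asymptotic normality and a chi-squared limit for the squared Fisher distance. A necessary and sufficient condition for the mean error to attain the intrinsic Cramér–Rao bound is obtained. The dimension $p$, the degrees of freedom $n\ge p$ and the number of matrices $K$ are then allowed to grow together. For a class containing the $t$-Wishart distribution, the chi-squared approximation is valid if and only if $p^2/(nK)\to0$, and its limiting error is computed.

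## 1. Introduction

In radar, hyperspectral imaging or electroencephalography, an observation is often summarized by its sample covariance matrix, and a class of observations by a center of such matrices. Elliptical Wishart distributions [1] provide a robust model for this situation. Given $K$ matrices of size $p\times p$ with center $G$, Ayadi, Bouchard and Pascal [2, Propositions 9–11] show that the MLE $\widehat G_K$ is consistent, asymptotically normal and intrinsically Fisher efficient. With $\delta$ the Fisher distance and $d=p(p+1)/2$, the last property reads
$$K\delta^2(\widehat G_K,G)\xrightarrow{(d)}\chi^2_d,\qquad K\,\mathbb E[\delta^2(\widehat G_K,G)]\to d.\tag{1}$$
The dimensions are fixed, and the density generator $h$ is constrained. In particular, $u=-2h'/h$ is positive and non-increasing, and $\psi(t)=tu(t)$ is non-decreasing with bounded derivative.

For the $t$ generator, these results have since been extended to $n<p$ [3] and to a misspecified shape parameter [4]. The general theory of $M$-functionals of scatter [6], which originates in [5], also covers matrix-valued data, but it requires $u>0$ and $\psi$ increasing. In all these works the negative log-likelihood is geodesically convex. This already fails for a mixture of two Wishart distributions with distant scales. Finite Fisher information is known to imply local asymptotic normality [7, 8], which does not control the maximizers of the likelihood. Comparably weak conditions are classical for the MLE of a scalar parameter [9, 10, 11], whereas the general multiparameter theorems of [10] assume more.

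The present paper has two objectives: *(i)* to determine for which generators (1) holds; and *(ii)* to determine in which dimensions the chi-squared law remains accurate. Its contributions are:

- Existence, exponential concentration and asymptotic normality of the MLE, together with the first limit in (1), for **every** generator with finite Fisher information and all $n,p\ge1$ (Propositions 1 and 2). No convexity, positivity or moment condition is used.
- A **necessary and sufficient** condition, among these generators, for the second limit in (1). When it fails, no estimator has bounded mean error, whatever $K$ (Proposition 3).
- The law of the error in large dimension, with the **sharp threshold** $p^2=o(nK)$ for the chi-squared approximation (Proposition 4).

The closest large-dimensional results concern other problems: the expansion of Tyler's estimator in [12], and the thresholds for Gaussian likelihood ratio tests in [13]. The proofs are gathered in the Supplementary Materials that close the paper.

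## 2. Elliptical Wishart distributions

This section recalls the model and its geometry, in a form that requires little regularity. We set $N=np$. For symmetric matrices, $\langle Y,Y'\rangle=\operatorname{tr}(YY')$, $\|\cdot\|$ is the associated norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $Y^\circ=Y-\operatorname{tr}(Y)I/p$.

### 2.1. Statistical model

**Definition 1** (Elliptical Wishart distributions [1]). Let $G\in\mathcal S_p^{++}$, and let $X\in\mathbb R^{p\times n}$ have density $\det(G)^{-n/2}h(\operatorname{tr}(G^{-1}XX^\top))$. The law of $S=XX^\top$ is denoted $\mathcal{EW}(G,n,h)$.

We allow $n\le p$, so that $n=1$ gives the centered multivariate elliptical model. One has
$$S=\mathcal Q\,G^{1/2}VG^{1/2},\qquad V=UU^\top,$$
where $U$ is uniform on the unit sphere of $\mathbb R^{p\times n}$ and independent of $\mathcal Q$. The variable $s=\log\mathcal Q$ has density
$$g(s)=\frac{\pi^{N/2}}{\Gamma(N/2)}e^{Ns/2}h(e^s).$$

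### 2.2. Fisher information geometry

**Assumption 1.** The function $q=\sqrt g$ is locally absolutely continuous and $\mathcal I=4\int q'^2<\infty$. In other words, $q\in H^1(\mathbb R)$.

This is the usual definition of finite Fisher information. Let $\varphi=2q'/q$ on $\{q>0\}$. Then $\mathbb E\varphi(s)=0$ and $\mathbb E\varphi(s)^2=\mathcal I>0$. At $G=I$, the score in the direction $Y$ is $(N/2-\varphi(s))\langle Y,V\rangle-\frac n2\operatorname{tr}Y$. The moments of the uniform law on the sphere give
$$\mathbb E\langle Y,V\rangle=\frac{\operatorname{tr}Y}p,\qquad \mathbb E\langle Y,V\rangle^2=\frac{2n\|Y\|^2+n^2(\operatorname{tr}Y)^2}{N(N+2)}.\tag{2}$$
Hence the variance of the score is $\alpha\|Y\|^2+\beta(\operatorname{tr}Y)^2$, with
$$\alpha=\frac n2\,\frac{N^2+4\mathcal I}{N(N+2)},\qquad \beta=\frac n2\Big(\alpha-\frac n2\Big),\qquad \alpha+p\beta=\frac{\mathcal I}p .$$
This is the Fisher metric of [2]. With $\xi=\log(G^{-1/2}MG^{-1/2})$, the Fisher distance is
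$$\delta^2(M,G)=\alpha\|\xi^\circ\|^2+\mathcal I\,(\operatorname{tr}\xi/p)^2.\tag{3}$$

**Remark 1.** If $\mathcal I=\infty$, then (1) has no meaning. Assumption 1 covers finite scale mixtures of Wishart distributions. It covers the Kotz generators $t^ae^{-t}$, $a>0$, for which $u$ changes sign. It also covers the generators $(1-t)_+^a$, $a>1$, for which the support depends on $G$.

## 3. Maximum likelihood estimator: existence and concentration

Given independent samples $\{S_k\}_{k=1}^K$ from $\mathcal{EW}(G,n,h)$, let $\mathcal M_K$ be the set of global minimizers on $\mathcal S_p^{++}$ of
$$M\mapsto\frac{nK}2\log\det M-\sum_{k=1}^K\log h(\operatorname{tr}(M^{-1}S_k)).$$
This function may have many local minima and may take the value $+\infty$. Proposition 1 nevertheless locates all of its global minimizers.

**Proposition 1** (Existence and concentration of the MLE). *Under Assumption 1, there are $K_0,c,C>0$, depending only on $(n,p,h)$, such that for $K\ge K_0$ the set $\mathcal M_K$ is almost surely non-empty and compact, and*
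$$\mathbb P\Big(\sup_{M\in\mathcal M_K}K\delta^2(M,G)\ge x\Big)\le Ce^{-c\min(x,K)},\qquad x\ge0 .$$
*In particular, $\sup_{M\in\mathcal M_K}\delta(M,G)\to0$ almost surely. If $n\ge p$, existence holds for every $K\ge1$.*

*Proof.* See Section C. ∎

From now on, $\widehat G_K$ is any measurable choice in $\mathcal M_K$. At this level of generality, we claim neither uniqueness nor global convergence of the algorithms of [2].

## 4. Performance analysis

We first keep $n$ and $p$ fixed, and then let them grow with $K$.

### 4.1. Asymptotic normality and intrinsic Fisher efficiency

**Proposition 2** (Asymptotic normality of $\widehat G_K$). *Under Assumption 1, $K\delta^2(\widehat G_K,G)\xrightarrow{(d)}\chi^2_d$ and $\sqrt K\operatorname{vec}(\widehat G_K-G)\xrightarrow{(d)}\mathcal N(0,\Delta)$, where*
$$\Delta=\frac1{2\alpha}(I_{p^2}+K_{pp})(G\otimes G)-\frac{\beta}{\alpha(\alpha+p\beta)}\operatorname{vec}(G)\operatorname{vec}(G)^\top$$
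*and $K_{pp}$ is the commutation matrix.*

*Proof.* See Section D. ∎

Convergence of the mean error also depends on rare, very large errors of scale. These are governed by the Hellinger affinity $A(v)=\int q(s)q(s+v)\,ds$. Conditions of the following type serve as sufficient conditions in [10]. In the present model, it is an exact criterion.

**Assumption 2.** There is $\varepsilon>0$ such that $\sup_v|v|^\varepsilon A(v)<\infty$.

**Proposition 3** (Characterization of intrinsic Fisher efficiency). *Let Assumption 1 hold.*

*(i) Under Assumption 2, all moments of $K\delta^2(\widehat G_K,G)$ converge to those of $\chi^2_d$. In particular, $K\,\mathbb E[\delta^2(\widehat G_K,G)]\to d$.*

*(ii) If Assumption 2 fails, then $\sup_G\mathbb E_G[\delta^2(\widetilde G,G)]=\infty$ for every $K$ and every estimator $\widetilde G$. If $\widetilde G$ is scale equivariant, as the MLE is when ties are broken equivariantly, its mean error is infinite at every $G$.*

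*Proof.* See Section E. ∎

**Remark 2.** By the Cauchy–Schwarz inequality, $A(v)\le2\,\mathbb P(|s|\ge|v|/2)^{1/2}$. Assumption 2 thus holds as soon as $|\log\mathcal Q|$ has a finite moment of some positive order. Case (ii) does occur. The density $g(s)\propto(e+|s|)^{-1}\log^{-2}(e+|s|)$ has a bounded score, and $A(v)\ge\int_v^\infty g\ge c/\log(e+v)$ for $v>0$.

**Remark 3.** The conditions of [2] imply Assumptions 1 and 2. Indeed, with $\tilde\psi(s)=\psi(e^s)$, one has $\varphi=(N-\tilde\psi)/2$, and those conditions give $0\le\tilde\psi'\le\tilde\psi$. Hence $g$ is log-concave and has exponential tails. An integration by parts yields $4\mathcal I\le2\mathbb E\tilde\psi'\le2\mathbb E\tilde\psi=2N$.

### 4.2. Large-dimensional regime

In applications, $K$ is often smaller than the number $d$ of parameters. We therefore let $n$, $p$ and $h$ depend on $K$.

**Assumption 3.** As $K\to\infty$, one has $n\to\infty$ and $1\le p\le n$. Assumption 1 holds for each $K$, and suitable translates of $q$ converge in $H^1(\mathbb R)$.

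No relation between $K$ and $(n,p)$ is imposed. The condition on $q$ holds for all compound models $S=\theta W$, where $W$ is Wishart, $\theta$ is independent of $W$, and $\log\theta$ has a fixed density with finite Fisher information. This includes the $t$-Wishart distribution with fixed $\nu$. To see it, note that $s-\log N=\log\theta+\log(\chi^2_N/N)$, so the root densities converge in $L^2$. Convolution does not increase Fisher information, so their derivatives converge weakly and then strongly.

**Proposition 4** (Law of the error in large dimension). *Under Assumption 3, with $\Phi$ the standard Normal distribution function,*
$$\sup_x\Big|\mathbb P\big(K\delta^2(\widehat G_K,G)\le x\big)-\mathbb P(\chi^2_d\le x)\Big|=2\Phi\Big(\frac{7p^2}{48\,nK}\Big)-1+o(1).$$
*The chi-squared approximation is thus valid if and only if $p^2/(nK)\to0$. Moreover, if $p\to\infty$,*
$$K\delta^2(\widehat G_K,G)=d+p\,\zeta_K+\Big(\frac7{24}+o_P(1)\Big)\frac{p^3}{nK},\qquad\zeta_K\xrightarrow{(d)}\mathcal N(0,1).\tag{4}$$
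*In that case $K\delta^2(\widehat G_K,G)/d\to1$ in probability, however slowly $K$ grows.*

*Proof.* See Section F. ∎

**Remark 4.** Proposition 4 concerns the law of the error and not its expectation. It does not cover the Wishart generator itself, whose information $\mathcal I=N/2$ diverges.

## Supplementary Materials

### A. Notation and quoted results

By equivariance of $\mathcal M_K$ and invariance of $\delta$, we take $G=I$. The data are the independent pairs $(s_k,U_k)$, and $\varphi_k=\varphi(s_k)$. With respect to Lebesgue measure times the uniform law, the density of $(s,U)$ under the center $M$ is
$$f_M=g(s+b_M)J_M,\qquad b_M=\log\operatorname{tr}(M^{-1}V),\qquad J_M=\det(M)^{-n/2}e^{-Nb_M/2}.$$
The factor $J_M$ is invariant under rescaling of $M$, and $\mathbb EJ_M=1$. With $b_k=\log\operatorname{tr}(M^{-1}V_k)$, the log-likelihood ratio of $M$ against $I$ is $\Lambda(M)=T(M)+R(b)$, where
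$$T(M)=-\frac{nK}2\log\det M-\frac N2\sum_kb_k,\qquad R(b)=\sum_k\log\frac{g(s_k+b_k)}{g(s_k)}.$$
The angular part $T$ is the criterion of Tyler [14], in the matrix form of [6]. The generator enters only through the scalar shifts in the radial part $R$. Every MLE satisfies $\Lambda\ge0$.

We use three groups of published results.

**(Q1)** [15, Theorem 2.14.2]. For $K$ i.i.d. observations and a class of functions with envelope $\bar f$ and $L^2$ bracketing numbers $N_{[\,]}$,
$$\mathbb E\sup_f\Big|\sum_k(f(X_k)-\mathbb Ef)\Big|\le C\sqrt K\int_0^{\|\bar f\|_{L^2}}\sqrt{1+\log N_{[\,]}(v)}\,dv .$$

**(Q2)** [16, Theorem 1]. There are universal constants $c_1,c_2,c_3>0$ with the following property. Suppose that the Hellinger bracketing numbers of a class of densities satisfy $\int_0^{\sqrt2\epsilon}\sqrt{\log N_{[\,]}(v/c_1)}\,dv\le c_2\sqrt K\epsilon^2$. Then, outside an event of probability at most $4e^{-c_3K\epsilon^2}$, every member at Hellinger distance at least $\epsilon$ from the true density has likelihood ratio less than $1$.

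**(Q3)** Let $z_1,\dots,z_m$ be independent standard Normal vectors of $\mathbb R^p$, with $\gamma=p/m\to0$. Put $F_i=z_iz_i^\top-I$ and $F=m^{-1}\sum F_i$. Then $\mathbb E\|F\|_{\rm op}^r\le C_r\gamma^{r/2}$ for all $r\geq 1$, by [17, Theorem II.13]. If $p\to\infty$, the spectral distribution of $F/\sqrt\gamma$ tends in probability to the semicircle law on $[-2,2]$ [18], and $(mp)^{-1}\sum_{i<j}\langle F_i,F_j\rangle\xrightarrow{(d)}\mathcal N(0,1)$ [19].

### B. The radial part of the likelihood

In this section, $q$ may depend on $K$, provided that it converges in $H^1$. Constants do not depend on $K$, $n$ or $p$. We begin with three elementary facts.

First,
$$\sup_{|v|\le\epsilon}|q(s+v)-q(s)|\le\int_{-\epsilon}^\epsilon|q'(s+v)|\,dv,\tag{5}$$
and the right side has $L^2$ norm at most $\epsilon\sqrt{\mathcal I}$.

Second, $H(v)=\|q(\cdot+v)-q\|_{L^2}$ is even and subadditive, and for large $K$,
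$$c\min(|v|,1)\le H(v)\le|v|\sqrt{\mathcal I}/2.\tag{6}$$
For fixed $q$, the lower bound holds because $H$ is continuous, positive off $0$, equivalent to $|v|\sqrt{\mathcal I}/2$ at $0$, and tends to $\sqrt2$ at infinity. It is uniform because replacing $q$ by $\tilde q$ changes $H(v)$ by at most $2\|q-\tilde q\|_{H^1}\min(|v|,1)$.

Third, $\varphi_1^2$ is uniformly integrable in $K$. Indeed, $q'=0$ almost everywhere on $\{q=0\}$, so $\mathbb E(|\varphi_1|-2L)_+^2=4\int(|q'|-Lq)_+^2$. This is continuous on $H^1$ and decreases to $0$ as $L\to\infty$.

The first lemma deals with large shifts. Let $\Omega_L$ be the event that at least half of the $s_k$ lie in $[-L,L]$. For integers $i\ge1$ and $j$, set
$$R_{ij}=\sup\{R(b):\max_k|b_k+j|\le i\}.$$

**Lemma 1.** *(i) For each $L$, there are $w_{ij}\in[0,1]$ with $\sum_jw_{ij}\le2L+1$ and*
$$\mathbb E[e^{R_{ij}}\mathbf 1_{\Omega_L}]\le(Ci^2w_{ij}^{1/2})^K .$$
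*(ii) There are $C'$ and $j_0$ such that, with probability tending to one, $R_{ij}\le C'iK$ for all $i,j$, and $R_{2j}\le-K$ for all $|j|\ge j_0$.*

*Proof.* Let $g_i=\sup_{|v|\le i}g(\cdot+v)$. By (5), $1\le\int g_i\le Ci^2$. Put $w_{ij}=\int_{-L}^Lg_i(s-j)\,ds/\int g_i$. We have $e^{R_{ij}}\le\prod_kg_i(s_k-j)/g(s_k)$. Integrating, and summing over the at most $2^K$ choices of $\{k:|s_k|\le L\}$, gives (i).

Choose $L$ with $\mathbb P(|s_1|\le L)\ge3/4$ for all $K$. Hoeffding's inequality gives $\mathbb P(\Omega_L^c)\le e^{-K/8}$. By Markov's inequality, for $K\ge2$, the two assertions of (ii) fail on $\Omega_L$ with probabilities at most
$$(2L+1)\sum_i(Ci^2e^{-C'i})^K\qquad\text{and}\qquad(4eC)^K\Big(\sum_{|j|\ge j_0}w_{2j}\Big)^{K/2}.$$
The first tends to zero for large $C'$. By (5), $g_2\le(q+|q'|*\mathbf 1_{[-2,2]})^2$, and this bound converges in $L^1$. The tails of $g_2$ are therefore uniformly small, and the second tends to zero for large $j_0$. ∎

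The second lemma deals with small shifts, uniformly in the number $m$ of parameters. For $t\in\mathbb R$ and $y$ in a ball of $\mathbb R^m$ centered at $0$, let $b_k=-t/\sqrt K+a_k(y)$. Here $a_k$ is deterministic and $\ell_k$-Lipschitz, and everything may depend on $K$. Put
$$\omega_k=\frac{q(s_k+b_k)}{q(s_k)}-1,\qquad\mathcal Z(t,y)=\sum_k(\omega_k-\mathbb E\omega_k).$$

**Lemma 2.** *Suppose that $\sum a_k(0)^2\to0$, $\max\ell_k\to0$ and $(m+1)\sum\ell_k^2=O(1)$.*

*(i) One has $R(b)\le2\mathcal Z-\sum H(b_k)^2$, and $\mathbb E\sup_{|t|,\|y\|\le r}|\mathcal Z|\le Cr$ for all $r\ge1$.*

*(ii) For fixed $r$, uniformly on $|t|,\|y\|\le r$,*
$$R(b)=\sum_kb_k\varphi_k-\frac{\mathcal I}2\sum_kb_k^2+o_P(1).$$

*Proof.* On $|t|,\|y\|\le r$, we have $|b_k|\le e_k:=r/\sqrt K+|a_k(0)|+r\ell_k$, and $\sum e_k^2\le Cr^2$. Given a kernel $\Psi$, define
$$f_{t,y}(k,s)=\frac1{q(s)}\int_0^{b_k}\Psi(s,v)\,dv,\qquad\eta=\sup_{|v|\le\max e_k}\|\Psi(\cdot,v)\|_{L^2}.$$
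We claim that
$$\mathbb E\sup_{|t|,\|y\|\le r}\Big|\sum_k\big(f_{t,y}(k,s_k)-\mathbb Ef_{t,y}(k,s_k)\big)\Big|\le C\eta r.\tag{7}$$

Center each function for fixed $k$. Replace the indices $1,\dots,K$ by $K$ independent uniform indices. This divides the expected supremum by at most $2$: apply Jensen's inequality once to discard repeated indices, and once more to average the indicator that $k$ was drawn, whose mean exceeds $1/2$. We may thus use (Q1).

For $0<\epsilon\le1$, split the parameter set into cells of length $\epsilon r$ in $t$ and diameter $2\epsilon r\sqrt{m+1}$ in $y$. Their number is at most
$$\mathsf N(\epsilon)=\frac3\epsilon\max\Big(1,\frac3{\epsilon\sqrt{m+1}}\Big)^m .$$
On a cell, $b_k$ stays in an interval $\mathcal J_k\subset[-e_k,e_k]$, with $\sum|\mathcal J_k|^2\le C\epsilon^2r^2$. The oscillation of $f_{t,y}(k,s)$ is at most $q(s)^{-1}\int_{\mathcal J_k}|\Psi(s,v)|\,dv$. By Minkowski's inequality, this has $L^2(g)$ norm at most $\eta|\mathcal J_k|$.

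The centered class therefore has $\mathsf N(\epsilon)$ brackets of size $C\eta\epsilon r/\sqrt K$, and an envelope of norm at most $C\eta r/\sqrt K$. The substitution $\epsilon'=\epsilon\sqrt{m+1}$ in the second factor of $\mathsf N$ shows that $\int_0^1\sqrt{1+\log\mathsf N(\epsilon)}\,d\epsilon$ is bounded uniformly in $m$. This proves (7).

For (i), take $\Psi=q'(s+v)$, so that $f_{t,y}(k,s_k)=\omega_k$. Then use $R=2\sum\log(1+\omega_k)\le2\sum\omega_k$ and $\mathbb E\omega_k=-H(b_k)^2/2$.

For (ii), take $\Psi=q'(s+v)-q'(s)$, so that $f_{t,y}(k,s_k)=\omega_k-b_k\varphi_k/2$. Here $\eta\to0$, because $q'$ converges in $L^2$ and $\max e_k\to0$. Also $\big|H(b_k)-|b_k|\sqrt{\mathcal I}/2\big|\le\eta|b_k|$. Thus (7) and the envelope bound give, uniformly,
$$2\sum\omega_k=\sum b_k\varphi_k-\frac{\mathcal I}4\sum b_k^2+o_P(1),\qquad\sum\Big(\omega_k-\frac{b_k\varphi_k}2\Big)^2=o_P(1).$$

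Uniform integrability gives $\max e_k|\varphi_k|=o_P(1)$, and $\sum b_k^2(\varphi_k^2-\mathcal I)=o_P(1)$ along any deterministic sequence of parameters. The latter convergence is uniform. Indeed, $\mathsf N(\epsilon)$ is bounded in $m$ for fixed $\epsilon$, and the oscillation on a cell is at most
$$2\sum e_k|\mathcal J_k|(\varphi_k^2+\mathcal I)\le C\epsilon+o_P(1).$$
Hence $\max|\omega_k|=o_P(1)$ and $\sum\omega_k^2=\frac{\mathcal I}4\sum b_k^2+o_P(1)$, uniformly. Expanding $2\log(1+\omega_k)$ to second order proves (ii). ∎

### C. Proof of Proposition 1

In Sections C–E, constants may depend on $(n,p,h)$. Write $M=e^\tau e^\xi$ with $\operatorname{tr}\xi=0$.

*Step 1: brackets.* For all $M_0$ and $0<\epsilon\le1$,
$$\Big\|\sup_{e^{-\epsilon}M_0\preceq M\preceq e^\epsilon M_0}\big|\sqrt{f_M}-\sqrt{f_{M_0}}\big|\Big\|_{L^2}\le C\epsilon.\tag{8}$$
A linear change of the variable $X$ reduces this to $M_0=I$. Then $|b_M|\le\epsilon$ and $|\log J_M|\le N\epsilon$, and (5) applies.

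*Step 2: decay of the affinity.* We have
$$\int\sqrt{f_Mf_I}=\mathbb E[A(b_M)J_M^{1/2}],\qquad\mathbb EJ_M^{1/2}\le Ce^{-c\|\xi\|_{\rm op}}.\tag{9}$$
For the inequality, we may assume $p\ge2$. Let $\lambda\ge\|\xi\|_{\rm op}/p$ be the largest eigenvalue of $-\xi$, with unit eigenvector $v$. If $v^\top Vv\ge e^{-\lambda/2}$, then $J_M^{1/2}\le e^{-N\lambda/8}$. The opposite event has probability at most $Ce^{-n\lambda/4}$, since $v^\top Vv$ is $\mathrm{Beta}(n/2,(N-n)/2)$. On that event, use the Cauchy–Schwarz inequality and $\mathbb EJ_M=1$.

*Step 3: blocks.* For integers $i\ge0$ and $j$, let
$$\Theta_{ij}=\{i\le\|\xi\|_{\rm op}\le i+1,\ j\le\tau\le j+1\},\qquad\mathcal E_{ij}=\Big\{\sup_{\Theta_{ij}}\Lambda\ge0\Big\}.$$
Suppose that the affinity in (9) is at most $C\kappa$ on $\Theta_{ij}$, where $0<\kappa\le e^{-ci}$. The matrices $e^{-j}M$ have spectrum in $[e^{-i-1},e^{i+2}]$. An operator norm net of mesh $\kappa e^{-i-1}/2$ therefore covers the block by $(Ce^{2i}/\kappa)^d$ sets of the form in (8), with $\epsilon=\kappa$ and centers in the block. On each set, $\mathbb E\sup e^{\Lambda/2}\le(C\kappa)^K$, by independence and (8). Since $e^{2i}\le\kappa^{-2/c}$, Markov's inequality gives
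$$\mathbb P(\mathcal E_{ij})\le(C\kappa^{1/2})^K,\qquad K\ge K_0.\tag{10}$$

*Step 4: confinement.* By (9), the choice $\kappa=e^{-ci}$ is always allowed. On $\Theta_{ij}$, we have $|b_k+j|\le i+2$. We combine this with a bound on the angular part alone. The net of Step 3 also gives
$$\mathbb P\Big(\sup_{\Theta_{ij}}T>-ciK\Big)\le(Ce^{2i}/\kappa)^d\,(C\kappa e^{ci/2})^K\le(Ce^{-ci/4})^K,$$
because $J_M/J_{M_0}\le C$ on each set of the net. More precisely, for $K\ge K_0$ it gives $\mathbb E\sup_{\Theta_{ij}}e^{T/2}\le(Ce^{-ci/2})^K$.

Now $T$ depends only on the $U_k$, while $R_{i+2,j}$ and $\Omega_L$ depend only on the $s_k$. Independence, the Cauchy–Schwarz inequality and Lemma 1(i) yield
$$\mathbb P(\mathcal E_{ij}\cap\Omega_L)\le\mathbb E\sup_{\Theta_{ij}}e^{T/2}\;\mathbb E[e^{R_{i+2,j}}\mathbf 1_{\Omega_L}]^{1/2}\le z_{ij}^K,$$
where $z_{ij}=C(i+2)e^{-ci/2}w_{i+2,j}^{1/4}$. Notice that $\sum_{i,j}z_{ij}^4<\infty$.

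Take $K_0\ge4$. On $\Omega_L$, almost surely, only finitely many $\mathcal E_{ij}$ occur. As $L\to\infty$, these events $\Omega_L$ exhaust the sample space. Thus $\{\Lambda\ge0\}$ is almost surely compact. It contains $I$ and $e^\Lambda$ is continuous, which proves existence.

Next fix $L$ with $\mathbb P(\Omega_L^c)\le e^{-K/8}$. Choose a finite union $\Theta$ of blocks outside which $\sum z_{ij}^4\le e^{-4}$. Then
$$\mathbb P(\mathcal M_K\not\subset\Theta)\le e^{-K/8}+e^{-K}.\tag{11}$$

*Step 5: concentration.* On any compact set, $\mathbb EJ_M^{1/2}\le1$, (6) and (2) give
$$\big\|\sqrt{f_M}-\sqrt{f_I}\big\|_{L^2}^2\ge\mathbb E[J_M^{1/2}H(b_M)^2]\ge c\,\mathbb E\langle M^{-1}-I,V\rangle^2\ge c\|\log M\|^2 .$$
By (8), for bounded $r$, the shell $r\le\|\log M\|\le2r$ has bracketing entropy at most $d\log(2+Cr/v)$ at scale $v$. Its entropy integral in (Q2), with $\epsilon=cr$, is $O(r)$. So (Q2) applies once $\sqrt Kr\ge C$. Summing over dyadic shells gives, for any compact $\Theta$,
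$$\mathbb P\big(\exists M\in\Theta:\ \Lambda(M)\ge0,\ K\delta^2(M,I)\ge x\big)\le Ce^{-cx}.\tag{12}$$
The stated bound follows from (11) and (12). Strong consistency follows from the Borel–Cantelli lemma.

Finally, if $n\ge p$, each $V_k$ is almost surely positive definite. Then $T\to-\infty$ as $\|\xi\|\to\infty$. Since $g$ is bounded and vanishes at infinity, $e^\Lambda$ vanishes at infinity for every $K\geq 1$. ∎

### D. Proof of Proposition 2

Put $M=\exp(y/\sqrt K)$, with $y$ symmetric and bounded. Uniformly in $k$,
$$b_k=-\frac{\langle y,V_k\rangle}{\sqrt K}+\frac{\langle y^2,V_k\rangle-\langle y,V_k\rangle^2}{2K}+O(K^{-3/2}).$$
Apply Lemma 2(ii) conditionally on the $V_k$, with $t=0$, $m=d$ and $\ell_k=C/\sqrt K$. The law of large numbers gives, uniformly on bounded sets,
$$\Lambda(M)=\frac1{\sqrt K}\sum_k\Big[\Big(\frac N2-\varphi_k\Big)\langle y,V_k\rangle-\frac n2\operatorname{tr}y\Big]-\frac12\Big[\frac n2\|y\|^2+\Big(\mathcal I-\frac N2\Big)\mathbb E\langle y,V\rangle^2\Big]+o_P(1).$$
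By (2), the second bracket is the Fisher form $\alpha\|y\|^2+\beta(\operatorname{tr}y)^2$. The first term is the normalized score. Write it as the Fisher inner product of $y$ with a random matrix $y_K^*$. By the central limit theorem, $y_K^*$ is asymptotically standard Normal for this inner product.

By Proposition 1, $\hat y=\sqrt K\log\widehat G_K$ is tight. Comparing the likelihoods at $\hat y$ and $y_K^*$ gives $\hat y=y_K^*+o_P(1)$. The squared Fisher norm of $\hat y$ is $K\delta^2(\widehat G_K,I)$, which proves the chi-squared limit.

Moreover $\sqrt K(\widehat G_K-I)=\hat y+o_P(1)$. Its limiting covariance is the inverse of the Fisher form, namely
$$y\mapsto\frac y\alpha-\frac{\beta\operatorname{tr}(y)}{\alpha(\alpha+p\beta)}I .$$
Congruence by $G^{1/2}$ gives $\Delta$. ∎

### E. Proof of Proposition 3

(i) On $\Theta_{ij}$ one has $1+|j|\le(i+3)(1+|b_M|)$. By Assumption 2 and (9), after decreasing $c$, inequality (10) holds with $\kappa_{ij}=e^{-ci}(1+|j|)^{-\varepsilon}$. Outside a finite union $\Theta$ of blocks, $C\kappa_{ij}^{1/2}\le e^{-1}\kappa_{ij}^{1/4}$. Hence, for every $r>0$ and all large $K$,
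$$\mathbb E\big[\delta^{r}(\widehat G_K,I)\mathbf 1_{\widehat G_K\notin\Theta}\big]\le C_re^{-K}\sum_{i,j}(1+i+|j|)^r\kappa_{ij}^{K/4}\le C'_re^{-K}.$$
Together with (12), this bounds each moment of $K\delta^2(\widehat G_K,I)$ for large $K$. Proposition 2 and uniform integrability conclude.

(ii) We use Le Cam's two-point argument. The centers $G$ and $e^vG$ are at distance $\sqrt{\mathcal I}\,|v|$. The two laws of the sample have affinity $A(v)^K$, so the minimum of their densities has integral at least $A(v)^{2K}/2$. Therefore
$$\mathbb E_G[\delta^2(\widetilde G,G)]+\mathbb E_{e^vG}[\delta^2(\widetilde G,e^vG)]\ge\tfrac14\mathcal I\,v^2A(v)^{2K}.$$
If the right side were bounded in $v$, Assumption 2 would hold with $\varepsilon=1/K$. For a scale equivariant estimator, the two terms on the left are equal. ∎

### F. Proof of Proposition 4

Translating $q$ and the $s_k$ together leaves $R$ unchanged, so Section B applies. By passing to subsequences, we may assume that $p$ is constant or tends to infinity. Define
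$$\gamma=\frac p{nK}\le\frac1K,\qquad D_k=V_k-\frac Ip,\qquad B=\frac pK\sum_kV_k=I+E,$$
$$\lambda=\sup_{\|Y\|\le1}\frac1K\sum_k\langle Y,D_k\rangle^2,\qquad x_k=\operatorname{tr}(B^{-1}V_k)-1,\qquad\Sigma_K=\frac{nK}2\|(\log B)^\circ\|^2 .$$
Notice that $\sum x_k=0$. We first study $B$, and then show that the MLE is close to a multiple of it.

**Lemma 3.** *(i) $\sum\|D_k\|^2=O_P(K/n)$, $p\lambda=o_P(1)$ and $\|E\|_{\rm op}=O_P(\sqrt\gamma)$.*

*(ii) $\sum x_k^2=O_P(1/N)$.*

*(iii) If $p$ is constant, $\Sigma_K\xrightarrow{(d)}\chi^2_{d-1}$. If $p\to\infty$, $\Sigma_K$ has an expansion of the form (4).*

*Proof.* We compare with a Gaussian sample having the same directions, as in [12, 20]. Write $U_k=Z_k/\|Z_k\|$, where the $Z_k$ are standard Normal $p\times n$ matrices. The variables $\rho_k=\|Z_k\|^2/N$ are independent of the $V_k$, with mean $1$ and variance $2/N$. Let $\bar\rho$ be their average, and put $W=(nK)^{-1}\sum Z_kZ_k^\top=I+F$. Then
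$$F=(\bar\rho-1)I+E+\Xi,\qquad\Xi=\frac pK\sum_k(\rho_k-1)D_k .$$

(i) By (2), the covariance of $D_k$ is $2/(p(N+2))$ times the identity on traceless matrices. Thus $\mathbb E\|D_k\|^2\le2/n$. Since $N\rho_kD_k=(Z_kZ_k^\top)^\circ$, we also have
$$\mathbb E\|D_k\|^4\le N^{-4}\,\mathbb E\|Z_kZ_k^\top-nI\|^4\le C/n^2 .$$
Bounding the fluctuation of $K^{-1}\sum D_k\otimes D_k$ in Hilbert–Schmidt norm gives $\lambda\le2/(pN)+O_P(1/(n\sqrt K))$. Next,
$$\|\Xi\|^2=O_P(\gamma/n),\qquad\|F-E\|^2=O_P(1/(nK)),\tag{13}$$
by taking expectations. The bound on $\|E\|_{\rm op}$ now follows from (Q3).

(ii) Let $x_k'=\operatorname{tr}(W^{-1}V_k)-1$ and $\widehat V_k=W^{-1/2}V_kW^{-1/2}/(1+x_k')$. The $\widehat V_k$ are functions of $W^{-1/2}(Z_1,\dots,Z_K)$, which is independent of $W$. Hence
$$\mathbb E\Big[\sum_k\langle F,\widehat V_k\rangle^2\,\Big|\,(\widehat V_k)_k\Big]=\frac2{nK}\sum_k\|\widehat V_k\|^2=O_P(1/N).$$
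Here we used $\|\widehat V_k\|\le C\|V_k\|$ when $\|F\|_{\rm op}\le1/2$, and $\sum\|V_k\|^2=O_P(K/p)$. Since $\langle F,\widehat V_k\rangle=-x_k'/(1+x_k')$, we get $\|x'\|^2=O_P(1/N)$.

The centered vector $x$ differs by a constant vector from $(x_k'+\langle B^{-1}-W^{-1},D_k\rangle)_k$. By (13),
$$\|x\|\le\|x'\|+\sqrt{K\lambda}\,\|B^{-1}-W^{-1}\|=O_P(N^{-1/2}).$$

(iii) For constant $p$, the matrix $\sqrt{nK/2}\,F^\circ$ is asymptotically standard Normal on traceless matrices. Since $E=F^\circ-\Xi$ and $nK\|\Xi\|^2=o_P(1)$, the claim follows.

Let $p\to\infty$. In the notation of (Q3), $\|F_i\|^2$ has mean $2d$ and variance $O(p^3)$. Separating the diagonal terms of $\|F\|^2$ therefore gives
$$\frac1p\Big(\frac{nK}2\|F\|^2-d\Big)\xrightarrow{(d)}\mathcal N(0,1).$$
Given the $V_k$, the variable $\langle E,\Xi\rangle$ is centered, with variance at most $2\gamma\lambda\|E\|^2=o_P(\gamma^2)$. With (13), this yields $\|E\|^2=\|F\|^2+o_P(\gamma)$. As $nK\gamma=p$, the same limit holds with $E$ in place of $F$. In particular $\|E\|^2=p\gamma(1+o_P(1))$.

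The moments of $\chi^2_p$ give $\mathbb E\operatorname{tr}F^3=(p^3+3p^2+4p)/(nK)^2$. The Gaussian Poincaré inequality gives
$$\operatorname{var}(\operatorname{tr}F^3)\le\frac{36}{nK}\,\mathbb E\operatorname{tr}(F^4W)=O(\gamma^3).$$
By (Q3), $\operatorname{tr}F^4=(2+o_P(1))p\gamma^2$. By (13), replacing $F$ with $E$ changes these two traces by $O_P(\gamma^{3/2})$.

Now $\log^2(1+v)=v^2-v^3+\frac{11}{12}v^4+O(|v|^5)$, and $\operatorname{tr}\log B=-\frac12p\gamma(1+o_P(1))$. Thus
$$\|(\log B)^\circ\|^2=\|E\|^2+\Big(-1+\frac{11}6-\frac14+o_P(1)\Big)p\gamma^2+o_P(\gamma).$$
The constant equals $7/12$. Multiplying by $nK/2$ concludes. ∎

We turn to the MLE, working on the event $\|E\|_{\rm op}\le1/2$, whose probability tends to one. Every $M$ is uniquely written as
$$M^{-1}=e^{-t/\sqrt K}B^{-1/2}(I+Y)B^{-1/2},\qquad\operatorname{tr}Y=0,\qquad Y=\sqrt{2/(nK)}\;y .$$
Then $b_k=-t/\sqrt K+a_k(y)$, where, with $\bar D$ the average of the $D_k$,
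$$a_k(y)=\log(1+x_k+v_k),\qquad v_k=\langle B^{-1/2}YB^{-1/2},D_k-\bar D\rangle .$$

*Step 1: the angular part.* We have $\sum v_k=0$ and $N\sum v_k^2\le8p\lambda\|y\|^2$. If $\|Y\|\le1/2$, then $1+x_k+v_k\in[1/3,3]$, and
$$T(M)-T(B)=\frac{nK}2\log\det(I+Y)-\frac N2\sum_k\big[\log(1+x_k+v_k)-\log(1+x_k)-v_k\big].$$
Each bracket is $O(|x_kv_k|+v_k^2)$. Lemma 3 gives, uniformly on $\|Y\|\le1/2$,
$$T(M)-T(B)=\frac{nK}2\log\det(I+Y)+o_P(1)(1+\|y\|^2).\tag{14}$$
The first term on the right is at most $-\|y\|^2/4$. It equals $-\|y\|^2/2+o(1)$ for bounded $y$.

*Step 2: the radial part.* On $\|Y\|\le1/2$, the function $a_k$ is Lipschitz with constant $\ell_k=C\|D_k-\bar D\|/\sqrt{nK}$. By Lemma 3, $\sum\ell_k^2=O_P(n^{-2})$ and $\sum a_k(0)^2=O_P(1/N)$. Since $d\le n^2$, Lemma 2 applies with $m=d-1$, conditionally on the $V_k$, on events of probability arbitrarily close to one.

For bounded $y$, we have $\sum a_k(y)\varphi_k=o_P(1)$ uniformly. Indeed, $a_k=x_k+v_k+O(x_k^2+\ell_k^2)$, and conditional moments give
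$$\sum x_k\varphi_k=o_P(1),\qquad\frac{\|\sum\varphi_k(D_k-\bar D)\|}{\sqrt{nK}}=O_P(1/n),\qquad\sum(x_k^2+\ell_k^2)|\varphi_k|=o_P(1).$$
Put $\sigma_K=K^{-1/2}\sum\varphi_k$. Lemma 2(ii) and (14) yield, uniformly for bounded $(t,y)$,
$$\Lambda(M)-T(B)=-t\sigma_K-\frac{\mathcal I}2t^2-\frac12\|y\|^2+o_P(1).\tag{15}$$
In particular, with probability tending to one, every MLE satisfies $\Lambda-T(B)\ge-1$.

*Step 3: localization.* We exclude three regions in turn, with probability arbitrarily close to one.

Suppose first that $\|Y\|>1/2$. Write $M=e^\tau B^{1/2}e^\xi B^{1/2}$ with $\operatorname{tr}\xi=0$. The function $\theta\mapsto T(B^{1/2}e^{\theta\xi}B^{1/2})-T(B)$ is concave, since each $b_k$ is the logarithm of a positive sum of exponentials of $\theta$. This is the geodesic convexity of [21].

The path meets $\|Y\|=1/2$ at some $\theta_0\le1$. There, $e^{-\theta_0\xi}$ has condition number at most $3$, so $\theta_0\|\xi\|_{\rm op}\le\log3$. By (14), the function is at most $-nK/64$ at $\theta_0$. Concavity gives
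$$T(M)-T(B)\le-c\,nK(1+\|\xi\|_{\rm op}).$$
On the other hand, $|b_k+\tau|\le\|\xi\|_{\rm op}+\log2$. Lemma 1(ii) gives $R(b)\le CK(1+\|\xi\|_{\rm op})$. Since $n\to\infty$, this region contains no MLE.

Suppose next that $\|Y\|\le1/2$ and $|t|>j_0\sqrt K$. Then $|a_k|\le\log3$, so Lemma 1(ii) gives $R(b)\le-K$. By (14), $T(M)-T(B)\le o_P(1)$. This region is excluded too.

In the remaining region, subadditivity of $H$ and (6) give
$$\sum H(b_k)^2\ge\tfrac K2H(t/\sqrt K)^2-\sum H(a_k)^2\ge ct^2-o_P(1)(1+\|y\|^2).$$
By Lemma 2(i) and (14),
$$\Lambda(M)-T(B)\le2\mathcal Z(t,y)-c(t^2+\|y\|^2)+o_P(1).$$
Apply Markov's inequality and Lemma 2(i) on the shells $2^lr\le\max(|t|,\|y\|)\le2^{l+1}r$. For large $r$, the conditional probability that one of them contains an MLE is at most $\sum_{l\geq 0}C/(2^lr)=2C/r$. The coordinates $(\hat t,\hat y)$ of the MLE are therefore $O_P(1)$. By (15),
$$\|\hat y\|=o_P(1),\qquad\hat t=-\sigma_K/\mathcal I+o_P(1).$$

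*Step 4: the Fisher distance.* Normalize $\widehat G_K$ and $B$ to have determinant one. Their affine-invariant distance is at most $\|\log(I+\widehat Y)\|\le2\|\widehat Y\|$. The triangle inequality gives
$$\sqrt{nK/2}\,\|(\log\widehat G_K)^\circ\|=\sqrt{\Sigma_K}+o_P(1).$$
Since $E$ and $\widehat Y$ are traceless,
$$\frac{\sqrt K}p\log\det\widehat G_K=\hat t+O_P(\sqrt K\gamma)=\hat t+o_P(1).$$
Finally, $\Sigma_K=O_P(p^2)$ and $\alpha=\frac n2(1+O(1/N))$. Formula (3) becomes
$$K\delta^2(\widehat G_K,I)=\Sigma_K+\sigma_K^2/\mathcal I+o_P(p).$$
The first two terms are independent. By Lindeberg's theorem and uniform integrability, $\sigma_K^2/\mathcal I\xrightarrow{(d)}\chi^2_1$.

For constant $p$, Lemma 3(iii) gives the limit $\chi^2_d$. For $p\to\infty$, it gives (4). In that case, pass to a further subsequence along which $7p^2/(24nK)\to\mu\in[0,\infty]$. Then $(K\delta^2-d)/p$ tends to $\mathcal N(\mu,1)$, or to $+\infty$ if $\mu=\infty$, while $(\chi^2_d-d)/p$ tends to $\mathcal N(0,1)$. The Kolmogorov distance thus tends to $2\Phi(\mu/2)-1$. ∎
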